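# A short derivation of the phase diagram for symmetry breaking in developing visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orientation-selective neurons can arise from Hebbian learning only if the learning dynamics breaks rotation symmetry, and a map of orientations requires it to break translation symmetry too. Fumarola, Hein and Miller found that competition within axonal arbors achieves both, even when input correlations decay monotonically. They assembled the phase diagram from variational, low-rank and perturbative approximations, each suited to a different regime. We prove it for all parameter values from one scalar equation and one elementary inequality. The proof covers the three phases, their receptive fields, the asymptotic boundary $\eta_c\sim\sqrt2\,\zeta$ and the triple point. It also gives exact formulas for the triple point and for the entire boundary between the two selective phases.

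## I. Introduction

A simple cell in primary visual cortex responds to oriented edges because its ON-center and OFF-center inputs from the thalamus occupy adjacent subregions of its receptive field (RF). In linear Hebbian theories, this arrangement is the fastest-growing mode of an operator built from input correlations, lateral interactions and axonal arbors.

MacKay and Miller [2] analyzed such modes for a single cell. Miller [3] obtained oriented RFs across cortex from correlations that change sign with distance, and Wimbauer, Gerstner and van Hemmen [4] studied this mechanism analytically. Recordings in young ferrets, however, showed no such sign change [5].

Fumarola, Hein and Miller [1] showed that none is needed if each arbor conserves its total synaptic strength. Theirs is the only earlier derivation known to us. It expands the constrained operator into four terms and treats these with a trial function at short range, with two dipole truncations at long range, and with three perturbative calculations for nearly uncorrelated input. The resulting pieces of phase boundary are joined by a plausibility argument and checked numerically.

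Here we keep the constraint as a projection. At each cortical wavevector it removes a single direction from an operator with a geometric spectrum. The growth rate therefore solves a scalar equation, which can be written with positive terms and estimated at all wavenumbers at once.

## II. Results

The model has three Gaussian ingredients: arbors of radius $\rho$, lateral interactions of range $\eta>0$, and input correlations of range $\zeta>0$ (Appendix A). We measure lengths in units of $\rho$.

Let $\Lambda(\boldsymbol\omega)$ be the largest growth rate at cortical wavevector $\boldsymbol\omega$. As in [1], phases are defined by the modes that maximize $\Lambda$.

**Table I.** The three phases.

| Phase | Maximum of $\Lambda$ | Receptive field |
|---|---|---|
| N | only at $\boldsymbol\omega=0$ | circularly symmetric |
| R | only at $\boldsymbol\omega=0$ | oriented |
| T | only at $\boldsymbol\omega\neq0$ | oriented, varying across cortex |

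Define $\mu$, $q\in(0,1)$ and $D$ by

$$
\mu=\sqrt{\eta^2+\zeta^2}=\frac{1-q}{\sqrt q},\qquad
D(q)=1-\sum_{n=3,5,7,\dots}\frac{q^n}{1-q^n}. \tag{1}
$$

The function $D$ decreases strictly from $1$ to $-\infty$, so it has a single zero $q_c$. Call $\Theta_c$ the corresponding value of $\mu$. Numerically, $q_c\approx0.7133$ and $\Theta_c\approx0.3395$. We write $s(\mathbf x,\mathbf r)$ for the RF of the cell at $\mathbf x$, and put $\hat\rho^2=1-q$.

**Theorem.** *There is a threshold $\tau(\mu)\in(0,\infty]$ such that the system is in the T-phase exactly when $\eta/\zeta<\tau(\mu)$. When $\eta/\zeta>\tau(\mu)$, it is in the N-phase if $\mu<\Theta_c$ and in the R-phase if $\mu>\Theta_c$. Without the constraint, it is always in the N-phase. Moreover:*

**(a) N-phase.** *For $\mu<\Theta_c$ the threshold is finite and continuous. The N-phase thus fills a lunette along the segment $0<\eta<\Theta_c$ of the $\eta$-axis. Its RF is nondegenerate and has exactly one radial node.*

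**(b) R-phase.** *For $\mu>\Theta_c$,*

$$
\tau(\mu)^2=\frac{2(1+q)}{(1-q)\,D(q)}. \tag{2}
$$

*The R-phase is the region $\eta\ge\eta_c(\zeta)$, where $\eta_c$ increases strictly from $\Theta_c$ and $\eta_c\sim\sqrt2\,\zeta$ as $\zeta\to\infty$. Its RFs form a two-dimensional space with basis*

$$
s_R\propto r_i\,e^{-r^2/2\hat\rho^2},\qquad i=1,2. \tag{3}
$$

**(c) T-phase.** *For every $\eta$, all sufficiently large $\zeta$ lie in the T-phase. Each optimal wavevector carries one complex mode, and the direction of the wavevector is arbitrary. On approaching any point of the RT boundary, the optimal wavenumber tends to zero and the RF tends to the combination of (3) parallel to $\boldsymbol\omega$. For large $\mu$,*

$$
s_T\propto e^{-\frac{r^2}{2}-i\frac{\eta^2}{\mu^2}\boldsymbol\omega\cdot\mathbf r+i\boldsymbol\omega\cdot\mathbf x}
\left(1-e^{-\frac{\zeta^4\omega^2}{2\mu^4}-i\frac{\zeta^2}{\mu^2}\boldsymbol\omega\cdot\mathbf r}\right), \tag{4}
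$$

*with relative error $O(1/\mu)$ in the norm $(\int|s|^2e^{r^2/2}d\mathbf r)^{1/2}$, uniformly over the T-phase. If $\mu\to\infty$ and $\eta/\zeta$ has a limit in $(0,\sqrt2\,]$, every optimal wavenumber satisfies*

$$
\omega=\frac{\mu}{\zeta^2}\sqrt{\frac{2\zeta^2}{\eta^2}-1+o(1)}. \tag{5}
$$

**(d) Triple point.** *We have $\tau(\Theta_c)=\infty$, so the arc $\mu=\Theta_c$ lies in the T-phase and separates N from R. The three phases meet at $(\zeta,\eta)=(0,\Theta_c)$. Both boundaries reach this point with zero slope: $\eta=\Theta_c+O(\zeta^2)$.*

The proof is in the Supplemental Material. Besides standard facts about compact self-adjoint operators, it uses only Mehler's formula, which is stated there.

## III. Discussion

The proof separates the roles of the two parameters. At fixed $\mu$, modulation across cortex relaxes the constraint and raises the constrained eigenvalue. It also costs a Gaussian factor whose steepness is proportional to $\eta^2/\zeta^2$. There is therefore at most one transition on each circle around the origin.

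The gain is ordinarily quadratic in the wavenumber, like the cost. At $\mu=\Theta_c$ the radial and oriented modes are degenerate, and the ratio of gain to cost diverges at small wavenumbers. This is why the T-phase reaches the $\eta$-axis. In [1] the triple point was inferred, bounded below by about $0.1$, and located numerically at $0.34$. Equation (1) locates it exactly.

The NT boundary is given by a one-variable supremum, Eq. (S10), for which we do not claim a closed form. Like the analytical results of [1], the theorem concerns linear growth and does not address saturation of the weights.

## IV. Credits and Acknowledgments

The model, its Hermitian form, the Fourier reduction, the phase diagram, formulas (3)–(5) and the trial function in Sec. S-II are due to [1]. Our comparisons are with its 2021 arXiv version. The unconstrained operator was diagonalized in [4], and in polar coordinates in [6]. The competition between radial and oriented modes under a constraint goes back to [2].

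Reducing a linearly constrained eigenproblem to a secular equation is classical [7]. Mehler's formula has been combined with such finite-rank reductions in the theory of normality tests [8–10]. References [9,10] use the same parameter $q$, and our zero-wavenumber equation belongs to the family of series studied in [10]. What we add is the treatment of nonzero wavenumbers through the positive series (S8) and the inequality (S11), together with its consequences for the phase diagram.

## APPENDIX

### A. Model setup

Let $s(\mathbf x,\boldsymbol\alpha)$ be the ON minus OFF synaptic strength from thalamic position $\boldsymbol\alpha\in\mathbb R^2$ to cortical position $\mathbf x\in\mathbb R^2$. The model of [1] is

$$
\dot s(\mathbf x,\boldsymbol\alpha)=A(\mathbf x-\boldsymbol\alpha)\left[\int I(\mathbf x-\mathbf x')\,C(\boldsymbol\alpha-\boldsymbol\alpha')\,s(\mathbf x',\boldsymbol\alpha')\,d\mathbf x'd\boldsymbol\alpha'-\epsilon(\boldsymbol\alpha)\right],
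$$

where

$$
A(\mathbf r)=\frac{e^{-r^2/2}}{2\pi},\qquad I(\mathbf r)\propto e^{-r^2/2\eta^2},\qquad C(\mathbf r)\propto e^{-r^2/2\zeta^2}.
$$

The leak $\epsilon(\boldsymbol\alpha)$ is chosen to keep $\int s(\mathbf x,\boldsymbol\alpha)\,d\mathbf x$ constant for every $\boldsymbol\alpha$. We express RFs in the relative coordinate $\mathbf r=\mathbf x-\boldsymbol\alpha$.

### B. Hermitian formulation

For $t=s/\sqrt A$ the dynamics reads $\dot t=PLt$. The operator $L$ has the symmetric kernel

$$
\sqrt{A(\mathbf x-\boldsymbol\alpha)}\;I(\mathbf x-\mathbf x')\,C(\boldsymbol\alpha-\boldsymbol\alpha')\,\sqrt{A(\mathbf x'-\boldsymbol\alpha')},
$$

and $P$ is the orthogonal projection onto functions with $\int\sqrt{A(\mathbf x-\boldsymbol\alpha)}\,t(\mathbf x,\boldsymbol\alpha)\,d\mathbf x=0$ for all $\boldsymbol\alpha$. Since $(1-P)t$ is conserved, the growing modes are those of $PLP$. This operator commutes with translations, and $\Lambda(\boldsymbol\omega)$ is its top eigenvalue at wavevector $\boldsymbol\omega$.

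## SUPPLEMENTAL MATERIAL

### S-I. Properties of the constrained operator

#### A. Cortical Fourier transform

Write a mode of wavevector $\boldsymbol\omega$ as

$$
s=\sqrt A\,t=\sqrt{A(\mathbf r)}\;e^{i\boldsymbol\omega\cdot\mathbf x-i\frac{\eta^2}{\mu^2}\boldsymbol\omega\cdot\mathbf r}\,\psi(\mathbf r),\qquad \psi\in L^2(\mathbb R^2). \tag{S1}
$$

With $\mathbf d=\mathbf r-\mathbf r'$, completing the square gives

$$
\int I(\mathbf z)\,C(\mathbf z-\mathbf d)\,e^{-i\boldsymbol\omega\cdot\mathbf z}d\mathbf z\;\propto\;
e^{-\frac{\eta^2\zeta^2\omega^2}{2\mu^2}}\;e^{-i\frac{\eta^2}{\mu^2}\boldsymbol\omega\cdot\mathbf d}\;e^{-\frac{d^2}{2\mu^2}}.
$$

The phase in (S1) absorbs the middle factor. Up to a positive constant independent of $\boldsymbol\omega$, which we drop, $L$ therefore acts on $\psi$ as

$$
e^{-\frac{\eta^2\zeta^2\omega^2}{2\mu^2}}K,\qquad
K(\mathbf r,\mathbf r')=\frac{\sqrt{A(\mathbf r)A(\mathbf r')}}{(1-q)^2}\,e^{-\frac{|\mathbf r-\mathbf r'|^2}{2\mu^2}}. \tag{S2}
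$$

By rotation invariance we may take $\boldsymbol\omega$ along the first axis. The constraint then says that $\psi$ is orthogonal to the unit vector

$$
a_k=\sqrt A\,e^{-ikr_1},\qquad k=\zeta^2\omega/\mu^2.
$$

Put $Q_k=1-|a_k\rangle\langle a_k|$, and let $\nu$ be the top eigenvalue of $Q_kKQ_k$. This compact operator is norm continuous in $(q,k)$, so $\nu$ is continuous. In rescaled variables,

$$
\Lambda=e^{-\kappa\xi}\,\nu(\xi),\qquad
\xi=\frac{1-q^2}{q}\,k^2=\frac{1+q}{1-q}\,\frac{\zeta^4\omega^2}{\mu^2},\qquad
\kappa=\frac{1-q}{2(1+q)}\,\frac{\eta^2}{\zeta^2}. \tag{S3}
$$

The function $\nu(\xi)$ depends on the model's parameters only through $q$.

#### B. The unconstrained spectrum

Let $\Pi_n$ be the orthogonal projection onto the span of the Hermite functions $H_j(r_1/\gamma)H_l(r_2/\gamma)e^{-r^2/2\gamma^2}$ with $j+l=n$. These projections sum to the identity. Mehler's formula [11] states that, for $0\le z<1$, the operator $\sum_nz^n\Pi_n$ has kernel

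$$
\frac{1}{\pi\gamma^2(1-z^2)}\exp\left[-\frac{1-z}{1+z}\,\frac{|\mathbf r+\mathbf r'|^2}{4\gamma^2}-\frac{1+z}{1-z}\,\frac{|\mathbf r-\mathbf r'|^2}{4\gamma^2}\right]. \tag{S4}
$$

Choose $\gamma^2=2(1-q)/(1+q)$. At $z=q$ this is the kernel in (S2), so

$$
K=\sum_{n\ge0}q^n\Pi_n.
$$

The top eigenfunction is $e_0=e^{-r^2/2\gamma^2}/(\sqrt\pi\gamma)$. The next level is spanned by $r_1e_0$ and $r_2e_0$, and we write $e_1=\sqrt2\,r_1e_0/\gamma$.

Without the constraint, (S2) selects $\boldsymbol\omega=0$ and $\psi=e_0$, so no symmetry is broken.

#### C. The secular equation

A number $\nu>0$ is an eigenvalue of $Q_kKQ_k$ with eigenvector $\psi$ exactly when $\psi\perp a_k$ and $(\nu-K)\psi$ is a multiple of $a_k$. If $\nu$ is not in the spectrum of $K$, this means

$$
\psi\propto(\nu-K)^{-1}a_k,\qquad
\frac1{1-\nu}=\sum_{n\ge1}\frac{w_n}{\nu-q^n},\qquad
w_n=\frac{\|\Pi_na_k\|^2}{\|\Pi_0a_k\|^2}. \tag{S5}
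$$

To find the weights, take the expectation of (S4) in $a_k$. The integrand is Gaussian, with exponent

$$
-\frac{(1-qz)\,|\mathbf r+\mathbf r'|^2}{4(1-q)(1+z)}-\frac{(1+qz)\,|\mathbf r-\mathbf r'|^2}{4(1-q)(1-z)}+ik(r_1-r_1').
$$

Integrating over $\mathbf r\pm\mathbf r'$ gives

$$
\sum_nz^n\|\Pi_na_k\|^2=\frac{1-q^2}{1-q^2z^2}\exp\left[-k^2\,\frac{(1-q)(1-z)}{1+qz}\right]. \tag{S6}
$$

In particular $\Pi_0a_k\ne0$. Thus $e_0$ violates the constraint, and all constrained eigenvalues are below $1$. Dividing by the value at $z=0$,

$$
\sum_nw_nz^n=\frac{1}{1-q^2z^2}\exp\frac{\xi qz}{1+qz},\qquad\text{so that } w_1=q\xi. \tag{S7}
$$

This extends to $z=1$ by monotone convergence.

Let $\xi>0$. On $q<\nu<1$, the left side of the equation in (S5) increases to $+\infty$, while the right side decreases from $+\infty$. There is exactly one root. It is the top eigenvalue $\nu(\xi)$, it is simple, and its eigenfunction is even in $r_2$.

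Finally, expand $(\nu-q^n)^{-1}=\sum_{j\ge1}\nu^{-j}q^{n(j-1)}$ and use (S7) at $z=q^{j-1}$. All terms are nonnegative, and we obtain

$$
\boxed{\;\frac1{1-\nu}=\sum_{j\ge1}\nu^{-j}\left[\frac{e^{\xi q^j/(1+q^j)}}{1-q^{2j}}-1\right].\;} \tag{S8}
$$

### S-II. Cortically uniform phases

#### A. The critical width

At $\xi=0$, (S7) gives $w_n=q^n$ for even $n$ and $w_n=0$ for odd $n$. The functions $r_1e_0$ and $r_2e_0$ therefore satisfy the constraint and keep their eigenvalue $q$.

On their orthogonal complement, $K$ has no spectrum in $(q^2,1)$, so the preceding argument applies on that interval. The top eigenvalue there is simple and has the radial eigenfunction $(\sigma-K)^{-1}a_0$. Here $\sigma$ is the unique zero in $(q^2,1)$ of the increasing function

$$
S(\nu)=\frac1{1-\nu}-Z(\nu),\qquad
Z(\nu)=\sum_{m\ge1}\frac{q^{2m}}{\nu-q^{2m}}=\sum_{j\ge1}\nu^{-j}\frac{q^{2j}}{1-q^{2j}}.
$$

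To compare $\sigma$ with $q$, evaluate

$$
S(q)=\frac1{1-q}-\sum_{m\ge1}\frac{q^{2m-1}}{1-q^{2m-1}}=D(q). \tag{S9}
$$

Hence $\sigma<q$ for $\mu>\Theta_c$, $\sigma=q$ for $\mu=\Theta_c$, and $\sigma>q$ for $\mu<\Theta_c$. The top uniform eigenvalue is

$$
\nu_0:=\nu(0)=\max(q,\sigma).
$$

#### B. Receptive fields

For $\mu>\Theta_c$ the top uniform modes are $\sqrt A\,r_ie_0$. This is (3), because $\frac12+\gamma^{-2}=(1-q)^{-1}$.

For $\mu<\Theta_c$ the top uniform mode is $\sqrt A\,\psi$, with

$$
\psi=(\sigma-K)^{-1}a_0=-\frac{\Pi_0a_0}{1-\sigma}+\sum_{j\ge0}\sigma^{-j-1}(K^j-\Pi_0)a_0.
$$

Integrating (S4) against $a_0$ shows that $K^ja_0/e_0$ is a positive multiple of $\exp\left[\frac{q^{2j+1}}{1+q^{2j+1}}\frac{r^2}{\gamma^2}\right]$. So $\psi/e_0$ increases strictly with $r$. Since $\psi\perp a_0$, it changes sign exactly once.

*Remark.* The variational RF of [1], $(R^2-r^2)e^{-r^2/2\hat\rho^2}$, is not needed but is easily recovered. It restricts $\psi$ to the span of $e_0$ and $e_2=(r^2/\gamma^2-1)e_0$. By (S6), the matrix of $Q_0KQ_0$ on this span, with $n,m\in\{0,2\}$, is

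$$
\left[q^n\delta_{nm}-(1-q^2)\,q^{\frac{n+m}2}\left(q^n+q^m-\frac1{1+q^2}\right)\right]
=1-\mu\begin{pmatrix}3&3\\3&5\end{pmatrix}+O(\mu^2).
$$

As $\mu\to0$ its top eigenvector tends to a multiple of $3e_0+(1-\sqrt{10})e_2$. Since $\gamma^2\sim\mu$, this gives their value $R^2\sim\frac{4+\sqrt{10}}3\mu$.

### S-III. The cortically modulated phase

#### A. The threshold

Since $\nu<1$, the growth rate (S3) vanishes at infinity and attains its maximum. Define

$$
\kappa_c(q)=\sup_{\xi>0}\frac1\xi\log\frac{\nu(\xi)}{\nu_0},\qquad
\tau^2=\frac{2(1+q)}{1-q}\,\kappa_c. \tag{S10}
$$

If $\kappa>\kappa_c$, the only maximizer is $\xi=0$, and Sec. S-II identifies the phase as N or R. Zero fails to be a maximizer exactly when $\kappa<\kappa_c$, that is, when $\eta/\zeta<\tau$.

In the latter case every cell is oriented. Indeed, $\psi=(\nu-K)^{-1}a_k$ satisfies $\nu\psi=a_k+K\psi$, and $K\psi/\sqrt A\to0$ as $r\to\infty$ by (S2) and dominated convergence. Thus

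$$
\nu\,s/A=e^{i\boldsymbol\omega\cdot(\mathbf x-\mathbf r)}+o(1).
$$

For any $\mathbf x$ and any phase $\phi$, the real RF $\operatorname{Re}(e^{i\phi}s)$ takes both signs on every large circle, so it is not radial. The system is in the T-phase.

#### B. An upper bound at all wavenumbers

Fix $\xi>0$ and put $Y=(e^{q\xi}-1)/q$. Since $(e^{b\xi}-1)/b$ increases with $b$, we have $e^{\xi q^j}\le1+q^jY$. The bracket in (S8) therefore satisfies

$$
\frac{q^{2j}}{1-q^{2j}}<[\,\cdots]\le\frac{1+q^jY}{1-q^{2j}}-1\le q^jY+(1+Y)\frac{q^{2j}}{1-q^{2j}}.
$$

Summing the lower bound gives $S(\nu)>0$. Hence $\nu>\sigma$, so $\nu>\nu_0$ and $\kappa_c>0$. Summing the upper bound, and using that $\nu Z(\nu)$ decreases, gives

$$
\boxed{\;\frac1{1-\nu_0}<\frac1{1-\nu}\le\frac{qY}{\nu-q}+(1+Y)\,\frac{\nu_0}{\nu}\,Z(\nu_0).\;} \tag{S11}
$$

*If $\mu>\Theta_c$,* then $\nu_0=q$ and $0<D<1$. Write $\nu=q(1+\delta)$. The right side of (S11) is $\frac Y\delta+\frac{1+Y}{1+\delta}Z(q)$. If $Y\le D\delta$, this would be at most $D+Z(q)=1/(1-q)$ by (S9), a contradiction. So $\delta<Y/D$.

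*If $\mu<\Theta_c$,* then $\nu_0=\sigma$ and $Z(\sigma)=1/(1-\sigma)$. Multiply (S11) by $(1-\sigma)\nu/\sigma$ and use $\frac\nu{\nu-q}<\frac\sigma{\sigma-q}$. This gives $\frac\nu\sigma<1+Y+\frac{q(1-\sigma)}{\sigma-q}Y$.

In both cases,

$$
\frac{\nu(\xi)}{\nu_0}<1+cY\le e^{c\xi},\qquad
c=\begin{cases}1/D,&\mu>\Theta_c,\\[2pt] \dfrac{\sigma(1-q)}{\sigma-q},&\mu<\Theta_c.\end{cases} \tag{S12}
$$

The second inequality again follows from the monotonicity of $(e^{b\xi}-1)/b$, since $c>1>q$. Thus $\kappa_c\le c$.

#### C. Sharpness for $\mu\ge\Theta_c$

Isolate the term $n=1$ in (S5):

$$
\frac{q\xi}{\nu-q}=\frac1{1-\nu}-\sum_{n\ge2}\frac{w_n}{\nu-q^n}. \tag{S13}
$$

As $\xi\to0$ we have $\nu\to q$. The weights converge in $\ell^1$ because $a_k\to a_0$, and the denominators in the sum exceed $q-q^2$. The right side therefore tends to $S(q)=D$. It follows that $\xi^{-1}\log(\nu/q)\to1/D$, where the limit is $+\infty$ if $D=0$.

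Together with (S12), this proves $\kappa_c=1/D$ for $\mu>\Theta_c$, which is Eq. (2). It also proves $\tau(\Theta_c)=\infty$. Because (S12) is strict, the RT boundary itself belongs to the R-phase.

#### D. Shape of the boundaries

*The RT boundary.* For $0<q<q_c$ put $u=\tau^{-2}=\frac{(1-q)D}{2(1+q)}$. The boundary is the curve

$$
\zeta^2=\frac{\mu^2u}{1+u},\qquad \eta^2=\frac{\mu^2}{1+u}.
$$

Both $\mu$ and $u$ decrease with $q$, so $\zeta$ decreases strictly from $\infty$ to $0$. The curve is therefore a graph $\eta_c(\zeta)$ with $\eta_c(0^+)=\Theta_c$. A point lies in R when its $\zeta$ is at most the boundary value for its $\mu$, which is equivalent to $\eta\ge\eta_c(\zeta)$.

Since $D>0$ forces $q^3<\frac12$, we have $|D'|\le4\sum_{n\ge1}nq^{n-1}=4/(1-q)^2$. Hence $|u'|\le1+\frac2{1-q}$, and

$$
\frac{d\log\eta^2}{dq}\le-\frac1q-\frac2{1-q}+|u'|<0.
$$

So $\eta_c$ increases strictly with $\zeta$. As $q\to0$ we have $u\to\frac12$, which gives $\eta_c\sim\sqrt2\,\zeta$. In particular, at fixed $\eta$, all large $\zeta$ lie in the T-phase.

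Now let the parameters approach a point of this curve from the T side. The function $\Lambda(\xi)$ converges uniformly to one whose only maximizer is $0$ and which vanishes at infinity. So the optimal $\xi$ tends to $0$. On functions even in $r_2$, the limiting operator $Q_0KQ_0$ has a simple top eigenvalue with eigenvector $e_1$. By norm continuity, the normalized $\psi$ tends to $e_1$ up to a phase.

*The NT boundary.* For $q>q_c$, $\nu(\xi)$ is a simple root of the analytic equation (S8) for all $\xi\ge0$, including $\xi=0$. It is therefore smooth in $(q,\xi)$, and the quotient in (S10) extends continuously to $\xi=0$. That quotient is positive for $\xi>0$ and at most $\xi^{-1}\log(1/q)$. Locally in $q$, its supremum can thus be taken over a fixed compact interval, and $\tau$ is continuous.

This completes (a), (b) and the first part of (c).

### S-IV. The long-range limit

#### A. Optimal wavenumber

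Dropping the sum in (S13) gives $\nu-q\ge q\xi(1-\nu)$. Combining this with (S12) and $Y\le\xi e^{q\xi}$ gives, for $\mu>\Theta_c$,

$$
\frac{1+\xi}{1+q\xi}\le\frac{\nu(\xi)}q\le1+\frac{\xi e^{q\xi}}D. \tag{S14}
$$

Let $\mu\to\infty$ with $\eta^2/2\zeta^2\to\kappa_\infty\in(0,1]$. Then $q\to0$, $D\to1$ and $\kappa\to\kappa_\infty$. By (S14), $\Lambda/q$ converges uniformly on $[0,\infty)$ to $(1+\xi)e^{-\kappa_\infty\xi}$.

The limit vanishes at infinity and has the single maximizer $1/\kappa_\infty-1$. All maximizers of $\Lambda$ converge to this value. By (S3), this is Eq. (5).

#### B. Form of the eigenfunction

Since $\langle a_k,a_0\rangle=e^{-k^2/2}$, formula (4) is (S1) with $\psi$ replaced by

$$
Q_ka_0=\sqrt A\,\bigl(1-e^{-k^2/2-ikr_1}\bigr).
$$

It suffices to show that the unit eigenvector $\psi$ lies within $O(\sqrt q)=O(1/\mu)$ of the line through $Q_ka_0$.

Put $m=\min(k,1)$. We have $\gamma^2=2+O(q)$, so in $L^2$, uniformly in $k>0$,

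$$
e_0=a_0+O(q),\qquad a_k=a_0+O(m),\qquad e_1=r_1a_0+O(q)=\frac{a_0-a_k}{ik}+O(m+q).
$$

Since $\psi$ is even in $r_2$ and orthogonal to $a_k$,

$$
K\psi=\langle e_0-a_k,\psi\rangle\,e_0+q\,\langle e_1,\psi\rangle\,e_1+O(q^2).
$$

The first coefficient is $O(m+q)$. Hence $K\psi$ lies within $O(qm+q^2)$ of the span of $a_0$ and $a_k$. It follows that $\psi=\nu^{-1}Q_kK\psi$ lies within $O\bigl((qm+q^2)/\nu\bigr)$ of the line through $Q_ka_0$.

For $q^2\le\frac12$, the lower bound in (S14) gives both $\nu\ge q$ and $\nu\ge m^2/3$, and so $\nu\ge m\sqrt{q/3}$. The distance is therefore $O(\sqrt q)$, which completes (c).

### S-V. Uncorrelated input and the triple point

On the axis $\zeta=0$, where $C$ is a delta function, (S2) holds with prefactor $1$, and $k=0$ for every $\boldsymbol\omega$. All wavevectors are then degenerate. By Sec. S-II, the profile $\psi$ is radial for $\eta<\Theta_c$ and oriented for $\eta>\Theta_c$.

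Off the axis, $\kappa_c$ is a supremum of continuous functions of $q$, so it is lower semicontinuous. It is infinite at $q_c$, and therefore $\tau\to\infty$ as $\mu\to\Theta_c$ from either side. Both boundaries are given by

$$
(\zeta,\eta)=\frac{\mu\,(1,\tau)}{\sqrt{1+\tau^2}},
$$

so both converge to $(0,\Theta_c)$. The arc $\mu=\Theta_c$ runs between them inside the T-phase. All three phases thus meet at this point.

It remains to find the slopes. On the R side, (2) gives $|D|=O(\tau^{-2})$ near $q_c$. On the N side, (S10) and (S12) give $\sigma-q\le4\tau^{-2}$. Since $S'$ is bounded near $(q,\nu)=(q_c,q_c)$, we again have

$$
|D|=S(\sigma)-S(q)=O(\tau^{-2}).
$$

Because $D'(q_c)\ne0$, it follows that $|\mu-\Theta_c|=O(\tau^{-2})=O(\zeta^2)$ along both boundaries. Hence $\eta=\sqrt{\mu^2-\zeta^2}=\Theta_c+O(\zeta^2)$. This proves (d) and completes the proof of the theorem. ∎
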